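\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Validity of Least Squares-Based Permutation Tests
in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Romano and Tirlea that, for a
stationary mixing time series, the sampling and permutation distributions of the
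studentized least squares coefficient are both asymptotically standard normal.
The moment, mixing and bandwidth conditions are unchanged. A mixing sequence and
a randomly permuted list satisfy the same covariance condition, so one estimate
gives consistency of the studentizing matrix in both cases. That estimate and a
Taylor expansion then give both normal limits. No central limit theorem and no
theorem on covariance estimation is quoted. We also make explicit two conventions,
on centering and symmetry, which the original statement needs.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question about a response $Y$ and covariates $X$ is whether they are
linearly related. In terms of the population least squares coefficient $\beta$,
the hypothesis to be tested is
\[
H_0:\beta=0 .
\]
A permutation test compares a statistic with the values it takes when the
covariates are shuffled. It is exact if the covariates are i.i.d.\ and independent
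of the responses. For a time series, $H_0$ implies neither property, and the test
needs an asymptotic justification.

Such justifications have a long history. Wald and Wolfowitz \cite{ww} and
Hoeffding \cite{hoeffding} prove central limit theorems for linear permutation
statistics, Janssen \cite{janssen} studentizes two-sample permutation tests, and
DiCiccio and Romano \cite{dr} treat correlation and regression coefficients for
i.i.d.\ data. Ai and Niu \cite{ainiu}, also for i.i.d.\ data, compare both
observed and permuted statistics with oracle scores. For time series, Romano and
Tirlea treat autocorrelations in \cite{rt22} and least squares in \cite{rt}.

Our subject is the main result of \cite{rt}, Theorem 3.2. It is assembled there
from four limits: asymptotic normality of the estimator, obtained from Neumann's
central limit theorem for weakly dependent arrays \cite{neumann}; its permutation
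counterpart; and consistency of a covariance estimator on the observed data and on
the permuted data. These are joined by a Slutsky theorem for randomization
distributions \cite{cr}. (We follow the account in the main text of \cite{rt}, and
have not seen its supplement.) The goal of this paper is to derive all four limits
from one elementary estimate.

The idea is as follows. Products of at most four terms of a mixing sequence have
covariances which are summable in the time gap between them. This is also true of
a randomly permuted list, where the covariances are $O(1/n)$ and there are fewer
than $n$ gaps. Summability alone makes each sample autocovariance accurate to
$O(n^{-1/2})$, uniformly in the lag, so a sum of $o(\sqrt n)$ of them is
consistent. Moreover, when the characteristic function $\phi$ of the normalized
score sum is differentiated, such a sum of autocovariances appears as a random
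coefficient. Its consistency therefore gives
$\phi'(t)=-\sigma^2t\phi(t)+o(1)$, and hence normality.

The individual devices are known. The argument for normality is Stein's method
\cite{stein}, in the form used for mixing variables by Tikhomirov
\cite{tikhomirov} and Bolthausen \cite{bolthausen}. Its formulation through pairs
$(G,D)$, and the deletion of two summands from a permutation sum, are taken from
Chen and R\"ollin \cite[Sections 1.2 and 4.1]{chenrollin}. Covariances of products
are used as dependence coefficients by Doukhan and Louhichi \cite{dl}, and
lag-by-lag bounds are standard in covariance estimation \cite{nw,andrews}. Our
contribution is the reduction of the whole theorem to the one estimate,
Lemma~\ref{lem:Q}.

Section~\ref{sec:prelim} fixes notation and states a criterion for normality.
Section~\ref{sec:main} states the estimate and the theorem. Complete proofs are in
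the supplement at the end of the paper. Besides textbook facts about convergence,
they use only Davydov's covariance inequality.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and a bar denotes an average over $[n]$. The
Euclidean norm of a vector or matrix is $|\cdot|$, the $L^q$ norm is
$\|\cdot\|_q$, and $A^s=(A+A^T)/2$. Constants $C$ may change from line to line,
but do not depend on $n$, on time indices or on lags.

Let $Z_l=(Y_l,X_l)\in\rr\times\rr^p$, $l\ge1$, be strictly stationary with mean
$\mu$. For $h\ge0$, let $\alpha_Z(h)$ be the supremum of
$|\pp(A\cap B)-\pp(A)\pp(B)|$ over all $j$, all $A\in\sigma(Z_l:l\le j)$ and all
$B\in\sigma(Z_l:l\ge j+h)$. As in \cite{rt}, we assume that for some $\delta>0$,
\begin{equation}\label{eq:assume}
\|Z_1\|_{8+4\delta}<\infty,\qquad
\sum_{h\ge1}\alpha_Z(h)^{\delta/(2+\delta)}<\infty .
\end{equation}
Davydov's inequality \cite{davydov} states that if $U$ and $V$ are measurable with
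respect to these two $\sigma$-fields, and $q,r>1$ satisfy $1/q+1/r<1$, then
\begin{equation}\label{eq:davydov}
|\cov(U,V)|\le K\,\alpha_Z(h)^{1-1/q-1/r}\|U\|_q\|V\|_r ,
\end{equation}
where $K$ is an absolute constant. Here $\cov(U,V)=\ee UV-\ee U\,\ee V$. Complex
$U$ and $V$ are allowed, by taking real and imaginary parts.

Let $\sigma_Y^2=\var(Y_1)$, let $\Sigma_X=\var(X_1)$ be positive definite, and let
$\beta=\Sigma_X^{-1}\cov(X_1,Y_1)$. Their sample versions, with divisor $n$, are
$\hat\sigma_Y^2$, $\hat\Sigma_X$ and
\[
\hat\beta_n=\hat\Sigma_X^{-1}\,\frac1n\sum_{l=1}^n(X_l-\bar X)(Y_l-\bar Y),
\]
with $\hat\beta_n=0$ if $\hat\Sigma_X$ is singular. For $z=(y,x)$ and
$\theta\in\rr^p$, define the score $\psi(z,\theta)=x(y-x^T\theta)$. The vectors
$W_l=\psi(Z_l-\mu,\beta)$ have mean zero, and we put
\[
\Gamma=\ee W_1W_1^T+2\sum_{k\ge1}\ee W_1W_{1+k}^T .
\]
The series converges absolutely by \eqref{eq:assume} and \eqref{eq:davydov}.

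Let $\Pi$ be a uniform random permutation of $[n]$, independent of the data. The
permutation distribution $\hat R_n$ of a statistic is the conditional c.d.f.,
given the data, of that statistic recomputed from $(Y_l,X_{\Pi(l)})_{l\in[n]}$.

Both normal limits will come from the following criterion.

\begin{lem}\label{lem:stein}
For each $n$, let $(G_\nu,D_\nu)$ be finitely many pairs of real random variables
in $L^3$, and let $S=\sum_\nu G_\nu$. If, for a constant $\sigma^2\ge0$,
\begin{gather*}
\epsilon_1=\sup_{t\in\rr}\Big|\sum_\nu\ee\big[G_\nu e^{\ii t(S-D_\nu)}\big]\Big|,
\qquad
\epsilon_2=\ee\Big|\sum_\nu G_\nu D_\nu-\sigma^2\Big|,\\
\epsilon_3=\sum_\nu\ee\big[|G_\nu|D_\nu^2\big]
\end{gather*}
all tend to $0$ as $n\to\infty$, then $S\dto N(0,\sigma^2)$.
\end{lem}

\section{Testing for regression coefficients}\label{sec:main}

We begin with the studentizing matrix. For $u_1,\dots,u_n\in\rr^p$ and an integer
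$0\le b<n$, let
\[
Q_b(u)=\frac1n\sum_{l=1}^nu_lu_l^T
+\frac2n\sum_{k=1}^b\sum_{l=1}^{n_k}u_lu_{l+k}^T .
\]
The upper limit may be $n_k=n-b$, as in \cite{rt}, or $n_k=n-k$. All bounds below
hold for both. Fix integers $b_n\to\infty$ with $b_n=o(\sqrt n)$. Given a center
$c_n\in\rr^{p+1}$, let
\begin{equation}\label{eq:gammahat}
\hat\Gamma_n=Q_{b_n}(\hat W),\qquad \hat W_l=\psi_l-\bar\psi,\qquad
\psi_l=\psi(Z_l-c_n,\hat\beta_n).
\end{equation}
The estimator (3.1) of \cite{rt} is the case $c_n=0$.

For each $n$, let $\xi_1,\dots,\xi_n$ be random vectors in $\rr^p$ with mean zero
and finite fourth moments. We use the following condition.

\medskip
\noindent\textbf{Condition (C).} There are numbers $a_n(h)\ge0$ with
$\sum_{h=0}^{n-1}a_n(h)\le C$ such that $|\cov(U,V)|\le a_n(h)$ whenever $U$ and
$V$ are nonempty products of coordinates of the $\xi_l$, with at most four factors
in all, and each time index in $V$ exceeds each time index in $U$ by at least $h$.

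\begin{lem}\label{lem:Q}
Assume (C), and let $W_l=y_l\xi_l$, where the $y_l$ are nonrandom, may depend on
$n$, and satisfy $\sum_ly_l^4\le Cn$. Then, for $0\le b<n$,
\[
\ee|Q_b(W)-\ee Q_b(W)|\le \frac{C(b+1)}{\sqrt n},\qquad
\ee|\bar W|^2\le \frac Cn .
\]
\end{lem}

For the observed data, the $\xi_l$ will be the scores and $y_l=1$. For the
permuted data, the $\xi_l$ will be the shuffled covariates and the $y_l$ the
responses, both centered. The next lemma passes from scores to estimators. It
assumes no stationarity, so it too serves in both cases.

\begin{lem}\label{lem:plug}
For each $n$, let $Z_1,\dots,Z_n$ be any random vectors in $\rr^{p+1}$. Let
$W_l=\psi(Z_l-\mu_n,\theta)$, with $\mu_n$ nonrandom and $\theta$ fixed. Suppose
that
\begin{equation}\label{eq:regular}
\begin{gathered}
\frac1n\sum_l|Z_l-\mu_n|^4=O_p(1),\qquad \bar Z-\mu_n=O_p(n^{-1/2}),\\
b_n(c_n-\mu_n)\pto0,\qquad \hat\Sigma_X\pto\Sigma_X .
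\end{gathered}
\end{equation}
If $\sqrt n\,\bar W\dto N(0,\Lambda^s)$ and $Q_{b_n}(W)\pto\Lambda$ for a fixed
matrix $\Lambda$, then
\[
\hat\Sigma_X\sqrt n(\hat\beta_n-\theta)\dto N(0,\Lambda^s),\qquad
\hat\Gamma_n\pto\Lambda .
\]
\end{lem}

We now state the theorem. Its hypotheses imply $\sigma_Y^2>0$, since otherwise
$\Gamma=0$. The notation $A^{-1/2}$ may stand for any Borel function of $A$ which,
at $\Gamma^s$ and at $\sigma_Y^2\Sigma_X$, is continuous and equals the positive
definite inverse square root. This includes the truncated singular value
decomposition of \cite{rt}: if the threshold is below the eigenvalues of those two
matrices, it gives $(A^TA)^{-3/4}A^T$ near each of them.

\begin{thm}\label{thm:main}
Assume \eqref{eq:assume}, and that $\Sigma_X$ and $\Gamma^s$ are positive
definite. In \eqref{eq:gammahat}, take either $c_n=\bar Z$ or $c_n=\mu$, and let
\[
T_n(\theta)=(\hat\Gamma_n^s)^{-1/2}\,\hat\Sigma_X\sqrt n(\hat\beta_n-\theta).
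\]

\noindent(i) As $n\to\infty$, $T_n(\beta)\dto N(0,I)$.

\smallskip
\noindent(ii) Let $\hat R_n$ be the permutation distribution of $T_n(0)$, and let
$F_I$ be the c.d.f.\ of $N(0,I)$. Whatever the value of $\beta$,
\[
\sup_{t\in\rr^p}|\hat R_n(t)-F_I(t)|\pto0 .
\]

\noindent If $\Gamma$ is symmetric, (i) and (ii) also hold with $\hat\Gamma_n$ in
place of $\hat\Gamma_n^s$.
\end{thm}

Under $H_0$ the two limits concern the same statistic. Hence the permutation test
which rejects for large values of $|T_n(0)|$ has the nominal level in the limit.

\begin{rem}
With $c_n=\mu=0$, the last sentence of the theorem is Theorem 3.2 of \cite{rt},
for exactly the statistic used there. That statement tacitly takes the means to be
zero, since its residuals are uncentered, and takes $\Gamma$ to be symmetric, since
it is called a covariance matrix. The examples below show that neither convention
can simply be dropped. Theorem~\ref{thm:main} covers the remaining cases by
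centering and symmetrizing.
\end{rem}

\begin{example}[Nonzero means]
Let $X_l\sim N(0,1)$ and $Y_l\sim N(1,1)$ all be independent, so that $\beta=0$
and $\Gamma=1$. With $c_n=0$, the estimator $\hat\Gamma_n$ differs by $o_p(1)$
from $Q_{b_n}$ applied to $(X_lY_l)$, by \eqref{eq:lipschitz}. By
Lemma~\ref{lem:Q}, it tends to $\var(X_1Y_1)=2$. The limit in (i) is then
$N(0,1/2)$.
\end{example}

\begin{example}[Asymmetric autocovariances]
Let $e_l,f_l$ be independent standard normal variables, and let
$X_l=(e_l,e_{l-1})^T$ and $Y_l=(f_l+f_{l-1})/\sqrt2$. Then $\mu=0$, $\beta=0$ and
$\Gamma=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Without
symmetrization, and with a small threshold, the limiting covariance in (i) is
$H\Gamma^sH^T$, where $H=(\Gamma^T\Gamma)^{-3/4}\Gamma^T$. Its determinant is
$3/4$, so it is not $I$.
\end{example}

\begin{rem}
The proof of (ii) uses mixing only for the convergence of sample moments. By the
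ergodic theorem, (ii) with $c_n=\bar Z$ therefore holds almost surely for every
stationary ergodic sequence with finite fourth moments and $\sigma_Y^2\Sigma_X$
positive definite.
\end{rem}

\section{Conclusions}

The sampling and permutation limits of the studentized least squares coefficient
rest on a common property, Condition (C). It makes the studentizing matrix
consistent, and that consistency is also the main step toward normality. The two
cases differ only in the verification of (C) and in the summands deleted when
Lemma~\ref{lem:stein} is applied.

\section*{Supplement: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S.1. Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Let $\phi(t)=\ee e^{\ii tS}$. By Taylor's formula,
\[
e^{\ii tS}=e^{\ii t(S-D_\nu)}+\ii tD_\nu e^{\ii tS}+\rho_\nu,\qquad
|\rho_\nu|\le t^2D_\nu^2/2 .
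\]
Multiplying by $\ii G_\nu$, summing and taking expectations gives
\[
|\phi'(t)+\sigma^2t\phi(t)|\le\epsilon_1+|t|\epsilon_2+t^2\epsilon_3/2 .
\]
Thus the derivative of $e^{\sigma^2t^2/2}\phi(t)$ tends to $0$ uniformly on
bounded intervals. Since $\phi(0)=1$, we obtain $\phi(t)\to e^{-\sigma^2t^2/2}$,
and L\'evy's continuity theorem applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
Fix a lag $k\ge0$ and coordinates $r,s$, and let $P_l=\xi_{l,r}\,\xi_{l+k,s}$.
If $h\ge k$, then (C) gives $|\cov(P_l,P_{l+h})|\le a_n(h-k)$. If $0\le h<k$,
split off the mean zero factor $\xi_{l,r}$, which precedes all the others by at
least $h$. This gives $|\ee P_lP_{l+h}|\le a_n(h)$ and $|\ee P_l|\le a_n(h)$. As
$|\ee P_{l+h}|\le a_n(0)\le C$, it follows that
$|\cov(P_l,P_{l+h})|\le Ca_n(h)$.

Hence $\sum_j|\cov(P_l,P_j)|\le C$, uniformly in $l$ and $k$. Using
$2|d_ld_j|\le d_l^2+d_j^2$, we get, for any real $d_l$,
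\begin{equation}\label{eq:rows}
\var\Big(\sum_ld_lP_l\Big)\le C\sum_ld_l^2 .
\end{equation}
For $d_l=y_ly_{l+k}/n$, the right side is at most $Cn^{-2}\sum_ly_l^4\le C/n$.
Summing standard deviations over the $b+1$ lags and the $p^2$ entries proves the
first claim. By (C), inequality \eqref{eq:rows} also holds with $\xi_{l,r}$ in
place of $P_l$, and $d_l=y_l/n$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plug}]
With probability tending to one, $\hat\Sigma_X$ is invertible, and then
\[
\hat\Sigma_X(\hat\beta_n-\theta)=\bar W-\psi(\bar Z-\mu_n,\theta)
=\bar W+O_p(1/n).
\]
This proves the first claim, and shows that $\hat\beta_n-\theta=O_p(n^{-1/2})$.
Therefore $\Delta=|c_n-\mu_n|+|\hat\beta_n-\theta|=o_p(1/b_n)$. Since $\psi$ is
quadratic in $z$ and affine in $\theta$, we have
$|\psi_l-W_l|\le C(1+|Z_l-\mu_n|^2)\Delta$ when $\Delta\le1$.

Write $|u|_n^2=n^{-1}\sum_l|u_l|^2$. Then $|W|_n=O_p(1)$ and, since centering does
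not increase $|\cdot|_n$,
\[
|\hat W-W|_n\le O_p(1)\,\Delta+|\bar W|=o_p(1/b_n).
\]
The Cauchy--Schwarz inequality, applied at each lag, gives
\begin{equation}\label{eq:lipschitz}
|Q_b(u)-Q_b(u')|\le(2b+1)\,|u-u'|_n\,(|u|_n+|u'|_n).
\end{equation}
Hence $\hat\Gamma_n-Q_{b_n}(W)\pto0$.
\end{proof}

\subsection*{S.2. Proof of Theorem~\ref{thm:main}(i)}

If $f$ is a polynomial of degree at most four, then $f(Z_1)\in L^{2+\delta}$.
Chebyshev's inequality and \eqref{eq:davydov} with $q=r=2+\delta$ give
\begin{equation}\label{eq:lln}
\frac1n\sum_lf(Z_l)=\ee f(Z_1)+O_p(n^{-1/2}).
\end{equation}
So \eqref{eq:regular} holds with $\mu_n=\mu$. Let $W_l=\psi(Z_l-\mu,\beta)$. By
Lemma~\ref{lem:plug} and Slutsky's theorem, both versions of (i) follow once we
show that $Q_{b_n}(W)\pto\Gamma$ and $\sqrt n\,\bar W\dto N(0,\Gamma^s)$.

\medskip
\noindent\emph{Consistency.} Let $U$ and $V$ be as in \eqref{eq:davydov}, and
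suppose they are products of $k$ and $k'$ factors, where $k+k'\le4$ and each
factor has $L^{4+2\delta}$ norm at most $1+\|W_1\|_{4+2\delta}<\infty$. Taking
$q=(4+2\delta)/k$ and $r=(4+2\delta)/k'$, H\"older's inequality gives
\begin{equation}\label{eq:a}
|\cov(U,V)|\le a(h):=C\alpha_Z(h)^{\delta/(2+\delta)} .
\end{equation}
Thus the $W_l$ satisfy (C). If $b\to\infty$ and $b=o(\sqrt n)$, then
$\ee Q_b(W)\to\Gamma$ by dominated convergence, and Lemma~\ref{lem:Q} yields
\begin{equation}\label{eq:Qobs}
Q_b(W)\to\Gamma\quad\text{in }L^1 .
\end{equation}

\noindent\emph{Normality.} Fix a unit vector $v$ and let $w_l=v^TW_l$. As $a$ is
nonincreasing and summable, $ha(h)\to0$. Hence
$\sqrt n\,a(\lceil\kappa\sqrt n\,\rceil)\to0$ for each $\kappa>0$. Letting $\kappa$
decrease slowly to $0$, we find integers $m=m_n\to\infty$ with $m=o(\sqrt n)$ and
$\sqrt n\,a(m)\to0$. Apply Lemma~\ref{lem:stein} with $\sigma^2=v^T\Gamma v$ and
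\[
G_j=n^{-1/2}w_j,\qquad D_j=n^{-1/2}\sum_{l\in[n]:\,|l-j|\le m}w_l,\qquad
j\in[n].
\]

\begin{enumerate}
\item We have $e^{\ii t(S-D_j)}=AB$, where $|A|=|B|=1$, $A$ depends on times
before $j-m$, and $B$ depends on times after $j+m$. Since $\ee w_j=0$,
\[
\ee[Aw_jB]=\cov(A,w_jB)+\ee[A]\cov(w_j,B).
\]
By \eqref{eq:a}, $\epsilon_1\le2\sqrt n\,a(m)\to0$.

\item With $n_k=n-k$, we have $\sum_jG_jD_j=v^TQ_m(W)v$. So $\epsilon_2\to0$ by
\eqref{eq:Qobs}.

\item Write $\sqrt nD_j=L+R$, where $L$ collects the terms with $l<j$ and $R$
those with $l\ge j$. If $l$ and $l'$ belong to the same part, splitting off the
factor farther from $j$ gives $|\ee[|w_j|w_lw_{l'}]|\le a(|l-l'|)$. Summing,
$\ee[|w_j|(L^2+R^2)]\le Cm$. Hence $\epsilon_3\le Cm/\sqrt n\to0$.
\end{enumerate}

Thus $\sqrt n\,v^T\bar W\dto N(0,v^T\Gamma^sv)$, and the Cram\'er--Wold device
completes the proof. \qed

\subsection*{S.3. Proof of Theorem~\ref{thm:main}(ii)}

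By \eqref{eq:lln}, every subsequence has a further subsequence along which, almost
surely,
\[
\hat\sigma_Y^2\to\sigma_Y^2,\quad \hat\Sigma_X\to\Sigma_X,\quad
\frac1n\sum_l|Z_l-\bar Z|^4=O(1),\quad b_n(c_n-\bar Z)\to0 .
\]
Fix such a subsequence and such a realization. From now on only $\Pi$ is random,
and constants may depend on the realization. It suffices to show that the permuted
statistic tends in law to $N(0,I)$. Indeed, P\'olya's theorem then gives uniform
convergence of $\hat R_n$ to $F_I$, and the subsequence criterion gives (ii).

Let $y_l=Y_l-\bar Y$, $\xi_l=X_{\Pi(l)}-\bar X$ and $W_l=y_l\xi_l$. Permutation
does not change $\bar Z$, $c_n$ or $\hat\Sigma_X$, and the averages of $y_l^4$ and
$|\xi_l|^4$ are bounded. So the permuted data satisfy \eqref{eq:regular} with
$\mu_n=\bar Z$, and the $W_l$ are their scores at $\theta=0$. Put
$\Lambda=\sigma_Y^2\Sigma_X$. By Lemma~\ref{lem:plug} and Slutsky's theorem, it
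remains to show that $Q_{b_n}(W)\pto\Lambda$ and
$\sqrt n\,\bar W\dto N(0,\Lambda)$.

\medskip
\noindent\emph{Consistency.} We check (C) for the $\xi_l$. Consider a product of
at most four coordinates of vectors $X_J-\bar X$, where each index $J$ is uniform
on $[n]$. By H\"older's inequality, its absolute mean is at most $C$, whatever the
joint law of the indices. In particular, we may take $a_n(0)=C$.

If $h\ge1$, the sets $A$ and $B$ of time indices in $U$ and $V$ are disjoint. Let
$V'$ be $V$ computed from an independent copy $\Pi'$ of $\Pi$, and let $F$ be the
event that $\Pi(A)$ meets $\Pi'(B)$. Then $\pp(F)\le|A||B|/n\le4/n$. Given $F^c$,
the maps $\Pi|_A$ and $\Pi'|_B$ form a uniform injection of $A\cup B$ into $[n]$,
so $\ee[UV'\mid F^c]=\ee[UV]$. Therefore
\[
\cov(U,V)=\ee[UV]-\ee[UV']=\pp(F)\big(\ee[UV]-\ee[UV'\mid F]\big).
\]
The event $F$ is invariant under a common relabeling of the values of $\Pi$ and
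$\Pi'$. So each $\Pi(l)$ and $\Pi'(l)$ is still uniform given $F$, and both
expectations on the right are bounded. Thus (C) holds with $a_n(h)=C/n$ for
$h\ge1$.

In particular, $|\ee\xi_l\xi_{l+k}^T|\le C/n$ for $k\ge1$, so that
$\ee Q_b(W)=\hat\sigma_Y^2\hat\Sigma_X+O(b/n)$. By Lemma~\ref{lem:Q}, for every
$b=o(\sqrt n)$, including $b=0$,
\begin{equation}\label{eq:Qperm}
Q_b(W)\to\Lambda\quad\text{in }L^1,\qquad\text{and}\qquad\ee|\bar W|^2\to0 .
\end{equation}

\noindent\emph{Normality.} Fix a unit vector $v$, and let $\eta_l=v^T\xi_l$ and
$w_l=y_l\eta_l$. Apply Lemma~\ref{lem:stein} with $\sigma^2=v^T\Lambda v$ and
\[
G_{jl}=n^{-3/2}y_j(\eta_j-\eta_l),\qquad D_{jl}=n^{-1/2}(w_j+w_l),\qquad
(j,l)\in[n]^2 .
\]
Since $\sum_l\eta_l=0$, we have $S=\sqrt n\,\bar w$.

\begin{enumerate}
\item For $j\ne l$, interchanging $\Pi(j)$ and $\Pi(l)$ preserves the law of
$\Pi$, fixes $S-D_{jl}$, and reverses the sign of $G_{jl}$. Also $G_{jj}=0$. So
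$\epsilon_1=0$.

\item Since $\sum_jy_j=\sum_l\eta_l=0$,
\[
\sum_{j,l}G_{jl}D_{jl}=\frac1{n^2}\sum_{j,l}(w_j-y_j\eta_l)(w_j+w_l)
=v^TQ_0(W)v+\bar w^2 .
\]
So $\epsilon_2\to0$ by \eqref{eq:Qperm}.

\item Since $\|\eta_l\|_3\le C$, H\"older's inequality gives
\[
\epsilon_3\le Cn^{-5/2}\sum_{j,l}(|y_j|+|y_l|)^3\le Cn^{-1/2}.
\]
\end{enumerate}

Thus $\sqrt n\,v^T\bar W\dto N(0,v^T\Lambda v)$, and the Cram\'er--Wold device
completes the proof. \qed

\end{document}
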